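\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\GL}{\mathrm{GL}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
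\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\title{Heterogeneous graphs and latent causal variables: generic identifiability of multiple Gaussian DAGs under unknown mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graphs that differ across observational datasets help to identify a shared causal ordering of measured variables. We show that they can also identify causal variables that are not measured. In each dataset, $p$ latent variables follow a linear Gaussian model on their own directed acyclic graph (DAG), and all datasets are seen through one unknown invertible linear map. Suppose every pair of nodes is nonadjacent in at least three of the DAGs. Then, for almost every choice of edge weights and error variances, any representation with the fewest edges in total recovers the variables up to permutation and scale, together with every Markov equivalence class. Three cannot be lowered to two.
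For independent random DAGs with a common ordering and edge probability $q$, we determine how many datasets this recovery needs as $p\to\infty$: five when $q=c/p$, the least integer above $2+1/\alpha$ when $q=p^{-\alpha}$ with $0<\alpha<1$, and $(1+o(1))\log p/\log(1/q)$ when $q$ is fixed.
If the latent means are generic too and $p$ is known, the same conditions identify the equivalence classes under any injective Borel mixing. For linear mixing we give an estimator that is consistent in fixed dimension and, when $q=c/p$, an algorithm that recovers the mixing from a bounded number of exact covariance matrices by polynomially many eigenvalue computations.
\end{abstract}

\section{Introduction}

We study $K$ observational datasets, each generated by a structural causal model with its own directed acyclic graph (DAG) on the same $p$ variables. Differences among the graphs are often treated as an obstacle to pooling. \citet{chang2026} showed that they are a source of information. When the graphs share a causal ordering, each one excludes some orderings, and a joint score can reduce the candidates to two. This raises the question of how much heterogeneity alone can identify.

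Their analysis, like earlier work on multiple DAGs \citep{wang2020}, takes the causal variables as given. In gene expression studies, however, the relevant variables may be the activities of pathways, with every measurement mixing several of them. Conditional independence among the measurements then says little about the causal structure. One or two datasets cannot resolve the difficulty, because two covariance matrices can always be diagonalized together, which explains Gaussian data with no edges at all.

Recovering such latent variables is the goal of causal representation learning. One line of work uses interventions. One perfect intervention per latent node suffices for linear mixing \citep{squires2023} and, with Gaussian latent variables, for nonlinear mixing \citep{buchholz2023}. \citet{lee2026} reduce the count for linear mixing to $O(\log p)$ multi-node interventions. A second line allows general changes of the mechanisms on one fixed graph. There the variables are in general recovered only up to mixing with certain neighbors, using non-Gaussian noise \citep{jin2023} or a number of environments that grows with $p$ \citep{zhang2024,ng2026}. The closest of these in spirit is \citet{zhang2024}, who also minimize a number of latent edges. A bounded number of environments is known to suffice for independent sources with changing variances \citep{pham2001}, and for observed variables with invariant mechanisms \citep{montagna2025}. See \citet{xu2026} for recent work on dependent components in multi-domain linear mixtures.

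We show that variation in the graph can take the place of interventions. We extend the joint sparsest permutation score of \citet{chang2026} from permutations to all invertible linear maps. For linear Gaussian models with generic parameters, its maximizers recover the latent variables as soon as each pair of nodes is nonadjacent in three datasets (Theorem~\ref{thm:main}). The causal ordering is then identified to exactly the same extent as if the variables had been measured (Corollary~\ref{cor:order}). No mechanism is assumed invariant, and no graph has to be sparse. With generic means, the identification of the equivalence classes extends to any injective Borel mixing (Theorem~\ref{thm:nonlinear}).

We then find the number of datasets needed under the ordered random DAG model (Theorem~\ref{thm:random}). For graphs of constant average degree, as in the simulations of \citet{chang2026}, five datasets suffice with probability tending to one as $p\to\infty$, and four do not. For a fixed edge probability below $1/2$, the datasets needed to identify the ordering of measured variables are already enough to identify latent ones (Corollary~\ref{cor:free}). Section~\ref{sec:est} treats estimation and computation under linear mixing.

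The proof of the main theorem derives global uniqueness from local uniqueness that survives the removal of any one dataset. It is inspired by results of that form in rigidity theory \citep{tanigawa2015} and tensor decomposition \citep{casarotti2023}, and by the dimension arguments of \citet{gortler2019} for frameworks with an unknown graph. The nonlinear extension combines the Hellinger transform \citep{lecam1986} with an argument in the tradition of \citet{dixon1902} on symmetric determinants. All proofs are in the supplement.

\section{Joint scoring under unknown mixing}\label{sec:main}

\subsection{Preliminary}

Let $p\ge2$, and let $\cG=(G^{(1)},\dots,G^{(K)})$ be a collection of DAGs on $[p]=\{1,\dots,p\}$. We write $|G|$ for the number of edges of $G$, put $|\cG|=\sum_k|G^{(k)}|$, and denote the Markov equivalence class of $G$ by $\cE(G)$. In dataset $k$, the latent vector follows the linear structural equation model
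\begin{equation}\label{eq:sem}
\sZ^{(k)}-\mu_k=B_k^\top(\sZ^{(k)}-\mu_k)+\varepsilon^{(k)},\qquad \varepsilon^{(k)}\sim N_p(0,D_k^{-1}).
\end{equation}
Here $(B_k)_{ij}=0$ unless $i\to j\in G^{(k)}$, and $D_k=\diag(\theta_{k1},\dots,\theta_{kp})$ is positive definite. The precision matrix of $\sZ^{(k)}$ is
\[
\Theta_k=\Lambda_kD_k\Lambda_k^\top,\qquad \Lambda_k=I-B_k .
\]
We observe $\sX^{(k)}=f(\sZ^{(k)})$, where the mixing $f$ is unknown and is the same for all $k$.

Let $\eta_k$ list the $|G^{(k)}|+p$ free entries of $(B_k,D_k)$, and put $\eta=(\eta_1,\dots,\eta_K)$ and $\mu=(\mu_1,\dots,\mu_K)$. A parameter vector is \emph{generic} if its coordinates are algebraically independent over $\bbQ$. Lebesgue-almost every vector is generic. A matrix is \emph{monomial} if it is the product of a permutation matrix and an invertible diagonal matrix.

Let $\cS(\cG)$ be the set of orderings that, for every $k$, are consistent with some member of $\cE(G^{(k)})$. Suppose the graphs have a common ordering $\sigma^*$. \citet[Lemma~1 and Theorem~1]{chang2026} show that, for measured variables, $\cS(\cG)$ is the set of maximizers of their joint score. They also show that $\cS(\cG)$ consists of $\sigma^*$ and the ordering $\sigma^\dagger$ with its first two nodes swapped, provided that
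\begin{equation}\label{eq:emax}
\text{each of }\sigma^*(1)\to\sigma^*(3)\text{ and }\sigma^*(j)\to\sigma^*(j+1),\ 2\le j<p,\text{ is essential in some }G^{(k)}.
\end{equation}
An edge of $G$ is essential if it belongs to every member of $\cE(G)$.

\subsection{Identifiability under linear mixing}\label{subsec:linear}

Let $\sX^{(k)}=A\sZ^{(k)}$ with $A\in\GL_p(\bbR)$. A rectangular $A$ of full column rank reduces to this case by restriction to its column space. A \emph{linear representation} of the data is a matrix $W\in\GL_p(\bbR)$ with a collection $\cG'$ of DAGs such that $W\sX^{(k)}$ is Markov to $G'^{(k)}$ for every $k$. We do not require its parameters to be generic or its graphs to share an ordering.

\begin{definition}[Identifying collection]\label{def:id}
The collection $\cG$ is \emph{identifying} if the following holds for every generic $\eta$, every $\mu$ and every $A$. In any linear representation with $|\cG'|\le|\cG|$, the matrix $WA$ is monomial and, after the corresponding relabeling, $G'^{(k)}\in\cE(G^{(k)})$ for all $k$.
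\end{definition}

An edge that persists across too many datasets can destroy this property.

\begin{lemma}\label{lem:obstruct}
The collection $\cG$ is not identifying in either of the following cases.
\begin{itemize}
\item[(1)] Two nodes are adjacent in at least one graph and nonadjacent in at most two, and no graph joins either of them to a third node.
\item[(2)] Some node $v$ has no child in any graph, and some node $u$ is a parent of $v$ in at least $\max(K-1,1)$ graphs.
\end{itemize}
In both cases, every generic $\eta$ admits a linear representation with $|\cG'|\le|\cG|$ and $|G'^{(k)}|<|G^{(k)}|$ for some $k$.
\end{lemma}
\begin{proof}See Section~\ref{pf:lemmas}.\end{proof}

For a positive result we first consider infinitesimal changes of the mixing. The derivatives of $\Theta_k$ in the directions of its parameters are the matrices $Y_kD_k\Lambda_k^\top+\Lambda_kD_kY_k^\top$, where
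\begin{equation}\label{eq:support}
(Y_k)_{ij}=0\quad\text{unless } i=j\text{ or }i\to j\in G^{(k)}.
\end{equation}
This follows by setting $Y_k=\dot\Lambda_k+\Lambda_k\dot D_kD_k^{-1}/2$.

\begin{definition}[Rigidity]\label{def:rigid}
A $p\times p$ matrix $U$ is a \emph{flex} at $\eta$ if, for every $k$, some $Y_k$ satisfying \eqref{eq:support} solves
\begin{equation}\label{eq:flex}
U\Theta_k+\Theta_kU^\top=Y_kD_k\Lambda_k^\top+\Lambda_kD_kY_k^\top .
\end{equation}
The collection $\cG$ is \emph{rigid} if every flex is diagonal at some $\eta$, where zero edge weights are allowed. It is \emph{redundantly rigid} if it is rigid after the removal of any one graph.
\end{definition}

Every diagonal $U$ is a flex, with $Y_k=U\Lambda_k$, and corresponds to rescaling the variables. Rigidity is a rank condition on a linear system whose coefficients are polynomials in $\eta$ over $\bbQ$. If it holds at one $\eta$, it therefore holds at every generic $\eta$, and it can be tested by a rank computation at a random point. Adding graphs preserves both rigidity and redundant rigidity.

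\begin{lemma}\label{lem:two}
If every pair of nodes is nonadjacent in at least two graphs, then $\cG$ is rigid.
\end{lemma}
\begin{proof}See Section~\ref{pf:lemmas}.\end{proof}

Rigidity only excludes competitors that have the true graphs and a nearby mixing. Our main result shows that redundancy excludes all the others.

\begin{theorem}\label{thm:main}
Every redundantly rigid collection is identifying, and every identifying collection is rigid. In particular, $\cG$ is identifying if every pair of nodes is nonadjacent in at least three graphs.
\end{theorem}
\begin{proof}See Section~\ref{pf:main}.\end{proof}

By Lemma~\ref{lem:obstruct}(1), three cannot be replaced by two. The idea of the proof is as follows. A count of parameters shows that any $K-1$ datasets determine a competing unmixing up to scale and finitely many choices. The competitor thus cannot be tuned to the parameters of the remaining dataset, and it must carry that dataset's entire DAG model onto another DAG model. Rescaling the competitor's variables is then a symmetry of all $K$ true models, and rigidity forces the two sets of coordinate axes to agree.

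Write $G_\sigma(\sX)$ for the minimal I-map of $\sX$ under an ordering $\sigma$. The sparsest permutation score of \citet{raskutti2018}, in the joint form of \citet{chang2026}, extends to
\[
\Psi(W,\sigma)=-\sum_{k=1}^K\bigl|G_\sigma(W\sX^{(k)})\bigr|,\qquad W\in\GL_p(\bbR).
\]

\begin{corollary}\label{cor:order}
Let $\cG$ be redundantly rigid with a common ordering $\sigma^*$, and let $\eta$ be generic. Then $(W,\sigma)$ maximizes $\Psi$ if and only if $WA$ is monomial and, after the corresponding relabeling, $\sigma\in\cS(\cG)$. Under \eqref{eq:emax}, the maximizing orderings of the latent variables are $\sigma^*$ and $\sigma^\dagger$.
\end{corollary}
\begin{proof}See Section~\ref{pf:main}.\end{proof}

\begin{example}
Take $p=3$ and the five graphs
\[
\{1\to3,\ 2\to3\},\quad\{1\to2\},\quad\{1\to2\},\quad\{1\to3\},\quad\{2\to3\}.
\]
The latent variables are dependent in every dataset. Each pair is nonadjacent three times, and the first graph gives \eqref{eq:emax}. For generic $\eta$, the score recovers the three variables and leaves the orderings $(1,2,3)$ and $(2,1,3)$. If all five graphs equal the first, Lemma~\ref{lem:obstruct}(2) shows that the score fails.
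\end{example}

\begin{remark}[Genericity]\label{rem:generic}
Genericity holds with probability one whenever the parameters have a joint density, however close they are across datasets. It implies faithfulness. It excludes exact ties, such as a weight shared by two datasets or error variances that all equal one. Our results therefore do not contain the interventional results cited above, which rely on such ties. The mixing is never assumed generic.
\end{remark}

\subsection{Identifiability under nonlinear mixing}\label{subsec:nonlinear}

Now let $f:\bbR^p\to\bbR^m$ be any injective Borel map. A \emph{representation} consists of an injective Borel map $f':\bbR^p\to\bbR^m$ and models $\sZ'^{(k)}$ of the form \eqref{eq:sem} on DAGs $G'^{(k)}$, such that $f'(\sZ'^{(k)})$ has the law of $\sX^{(k)}$ for every $k$. The latent dimension $p$ is treated as known. A map is \emph{piecewise affine} if $\bbR^p$ is a finite union of polyhedra on each of which it is affine.

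\begin{theorem}\label{thm:nonlinear}
Let $\cG$ be redundantly rigid and let $(\eta,\mu)$ be generic. For every representation with $|\cG'|\le|\cG|$, there are a monomial matrix $L$ and a vector $\nu$ such that:
\begin{itemize}
\item[(1)] for every $k$, $\sZ'^{(k)}$ has the law of $L\sZ^{(k)}+\nu$, and $G'^{(k)}\in\cE(G^{(k)})$ after the relabeling given by $L$;
\item[(2)] if $f$ and $f'$ are both piecewise affine, then $f'^{-1}(f(z))=Lz+\nu$ for almost every $z$.
\end{itemize}
\end{theorem}
\begin{proof}See Section~\ref{pf:nonlinear}.\end{proof}

By part (1), any common ordering of $\cG'$ lies in $\cS(\cG)$ after relabeling. For a general $f$, the theorem identifies the latent laws and equivalence classes, and makes no claim about the latent value behind an individual observation. Part (2) recovers those values for mixings such as injective ReLU networks. A reduction from piecewise affine to affine maps was obtained earlier for Gaussian mixture priors by \citet{kivva2022}.

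\section{The number of datasets under the random DAG model}\label{sec:random}

In the ordered random DAG model, each edge $i\to j$ with $i<j$ is included in each $G^{(k)}$ independently with probability $q$. The ordering is unknown to the analyst. An event holds \emph{with high probability} if its probability tends to one as $p\to\infty$.

\begin{theorem}\label{thm:random}
Let $\cG$ follow the ordered random DAG model. With high probability, $\cG$ is redundantly rigid, and hence identifying, in each of the following cases:
\begin{itemize}
\item[(1)] $q=c/p$ with $c>0$ fixed, and $K\ge5$;
\item[(2)] $q=p^{-\alpha}$ with $\alpha\in(0,1)$ fixed, and $K>2+1/\alpha$;
\item[(3)] $q\in(0,1)$ and $\epsilon>0$ are fixed, and $K\ge(1+\epsilon)\log p/\log(1/q)$.
\end{itemize}
All three bounds are sharp. With high probability, $\cG$ is not identifying if $K\le3$ in (1), if $K<2+1/\alpha$ in (2), or if $K\le(1-\epsilon)\log p/\log(1/q)$ in (3). If $K=4$ in (1), or $K=2+1/\alpha$ in (2), the probability that $\cG$ is not identifying is bounded away from zero.
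\end{theorem}
\begin{proof}See Section~\ref{pf:random}.\end{proof}

The requirement is not monotone in the density. Five datasets are needed at $q=c/p$, four at $q=p^{-3/4}$, and five again at $q=p^{-1/2}$. The failures come from the first obstruction of Lemma~\ref{lem:obstruct} in case (1), and from the second in cases (2) and (3). Both obstructions change the graphs. Since a linear change of latent coordinates is available under any mixing, the thresholds are also sharp for the conclusion of Theorem~\ref{thm:nonlinear}(1).

These thresholds concern the variables and the equivalence classes. Reducing $\cS(\cG)$ to two orderings can take more datasets. The next result says that for fixed $q<1/2$ the ordering is the harder part, so hiding the variables costs no additional datasets.

\begin{corollary}\label{cor:free}
Fix $q\in(0,1/2)$ and let $K=K(p)$ be arbitrary. The probability that $|\cS(\cG)|=2$ while $\cG$ is not redundantly rigid tends to zero.
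\end{corollary}
\begin{proof}See Section~\ref{pf:random}.\end{proof}

\section{Estimation and computation under linear mixing}\label{sec:est}

\subsection{Penalized likelihood}

Let $\sX^{(k)}=A\sZ^{(k)}$, and let $\widehat\Sigma_k$ be the sample covariance matrix of $n_k$ independent observations from dataset $k$. A candidate consists of $W\in\GL_p(\bbR)$, a collection $\cG'$, and precision matrices $\Theta'_k$ of models \eqref{eq:sem} on $G'^{(k)}$. With $\Xi'_k=W^\top\Theta'_kW$, its score is
\begin{equation}\label{eq:score}
\sum_{k=1}^K\frac{n_k}{2}\bigl\{\log\det\Xi'_k-\tr(\widehat\Sigma_k\Xi'_k)\bigr\}-\kappa_n|\cG'| .
\end{equation}

\begin{proposition}\label{prop:consistent}
Fix a redundantly rigid $\cG$, a generic $\eta$ and any $A$. Suppose that $n_k\asymp n\to\infty$, $\kappa_n\to\infty$ and $\kappa_n=o(n)$. Let $(\widehat W,\widehat\cG)$ come from a candidate whose score is within one of the supremum of \eqref{eq:score}. Then there are monomial matrices $L_n$ with $L_n\widehat WA=I+O_P(n^{-1/2})$. With probability tending to one, $\widehat G^{(k)}\in\cE(G^{(k)})$ for all $k$ after the corresponding relabeling.
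\end{proposition}
\begin{proof}See Section~\ref{pf:consistent}.\end{proof}

\subsection{Recovering the mixing by deflation}

Maximizing \eqref{eq:score} involves a search over graphs. For sparse random graphs, the mixing can be found without such a search. Let $\Xi_k=A^{-\top}\Theta_kA^{-1}$ be the precision matrix of $\sX^{(k)}$.

\begin{algorithm}[Deflation]\label{alg}
Given $\Xi_1,\dots,\Xi_K$, set $V=\bbR^p$ and repeat the following while $V\ne\{0\}$.
\begin{enumerate}
\item For each pair $k\ne k'$, compute the generalized eigenvectors of the quadratic forms $\Xi_k$ and $\Xi_{k'}$ restricted to $V$.
\item Find such an eigenvector $u$ and a third index $k''$ for which the linear forms $v\mapsto u^\top\Xi_{k''}v$ and $v\mapsto u^\top\Xi_kv$ are proportional on $V$. Stop if there is none.
\item Output $u$ and replace $V$ by $\{v\in V:u^\top\Xi_kv=0\}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:alg}
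For every $c>0$ there is a constant $K_0(c)$ with the following property. Let $\cG$ follow the ordered random DAG model with $q=c/p$ and $K\ge K_0(c)$. With high probability, for every generic $\eta$ and every $A$, Algorithm~\ref{alg} outputs the $p$ columns of $A$ up to order and scale. In exact arithmetic, it uses $O(K^2p)$ symmetric eigenvalue problems of size at most $p$ and $O(K^3p^4)$ further operations.
\end{theorem}
\begin{proof}See Section~\ref{pf:alg}.\end{proof}

\begin{remark}[Scope]
The constant $K_0(c)$ does not depend on $p$, but our value is larger than five. We do not know an efficient algorithm at the thresholds of Theorem~\ref{thm:random}. Proposition~\ref{prop:consistent} is pointwise and keeps $p$ fixed, and we give no estimator for nonlinear mixing.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem[Buchholz et al.(2023)]{buchholz2023} S.~Buchholz, G.~Rajendran, E.~Rosenfeld, B.~Aragam, B.~Sch\"olkopf and P.~Ravikumar. Learning linear causal representations from interventions under general nonlinear mixing. \emph{NeurIPS}, 2023.
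\bibitem[Casarotti and Mella(2023)]{casarotti2023} A.~Casarotti and M.~Mella. From non-defectivity to identifiability. \emph{J. Eur. Math. Soc.}, 25, 2023.
\bibitem[Chang and Taskin(2026)]{chang2026} H.~Chang and F.~Taskin. Leveraging heterogeneity for identifiability: Bayesian order-based learning of multiple DAGs. arXiv:2605.15639, 2026.
\bibitem[Chickering(2002)]{chickering2002} D.~M.~Chickering. Optimal structure identification with greedy search. \emph{J. Mach. Learn. Res.}, 3, 2002.
\bibitem[Dixon(1902)]{dixon1902} A.~C.~Dixon. Note on the reduction of a ternary quantic to a symmetrical determinant. \emph{Proc. Cambridge Philos. Soc.}, 11, 1902.
\bibitem[Finner(1992)]{finner1992} H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.}, 20, 1992.
\bibitem[Gortler et al.(2019)]{gortler2019} S.~J.~Gortler, L.~Theran and D.~P.~Thurston. Generic unlabeled global rigidity. \emph{Forum Math. Sigma}, 7, 2019.
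\bibitem[Hartshorne(1977)]{hartshorne1977} R.~Hartshorne. \emph{Algebraic Geometry}. Springer, 1977.
\bibitem[Jin and Syrgkanis(2023)]{jin2023} J.~Jin and V.~Syrgkanis. Learning causal representations from general environments: identifiability and intrinsic ambiguity. arXiv:2311.12267, 2023.
\bibitem[Kechris(1995)]{kechris1995} A.~S.~Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem[Kivva et al.(2022)]{kivva2022} B.~Kivva, G.~Rajendran, P.~Ravikumar and B.~Aragam. Identifiability of deep generative models without auxiliary information. \emph{NeurIPS}, 2022.
\bibitem[Le Cam(1986)]{lecam1986} L.~Le Cam. \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.
\bibitem[Lee et al.(2026)]{lee2026} I.~Lee, T.~Jin and B.~Aragam. Beyond identifiability: learning causal representations with few environments and finite samples. arXiv:2603.25796, 2026.
\bibitem[Montagna(2025)]{montagna2025} F.~Montagna. On the identifiability of causal graphs with the invariance principle. arXiv:2510.13583, 2025.
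\bibitem[Ng et al.(2026)]{ng2026} I.~Ng, S.~Xie, X.~Dong, P.~Spirtes and K.~Zhang. Causal representation learning from general environments under nonparametric mixing. arXiv:2604.23800, 2026.
\bibitem[Pham and Cardoso(2001)]{pham2001} D.-T.~Pham and J.-F.~Cardoso. Blind separation of instantaneous mixtures of nonstationary sources. \emph{IEEE Trans. Signal Process.}, 49, 2001.
\bibitem[Raskutti and Uhler(2018)]{raskutti2018} G.~Raskutti and C.~Uhler. Learning directed acyclic graph models based on sparsest permutations. \emph{Stat}, 7, 2018.
\bibitem[Spirtes et al.(2000)]{spirtes2000} P.~Spirtes, C.~Glymour and R.~Scheines. \emph{Causation, Prediction, and Search}. MIT Press, second edition, 2000.
\bibitem[Squires et al.(2023)]{squires2023} C.~Squires, A.~Seigal, S.~Bhate and C.~Uhler. Linear causal disentanglement via interventions. \emph{ICML}, 2023.
\bibitem[Tanigawa(2015)]{tanigawa2015} S.~Tanigawa. Sufficient conditions for the global rigidity of graphs. \emph{J. Combin. Theory Ser. B}, 113, 2015.
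\bibitem[Wang et al.(2020)]{wang2020} Y.~Wang, S.~Segarra and C.~Uhler. High-dimensional joint estimation of multiple directed Gaussian graphical models. \emph{Electron. J. Stat.}, 14, 2020.
\bibitem[Xu et al.(2026)]{xu2026} D.~Xu, L.~Parkkonen, S.~Magliacane and A.~Hyv\"arinen. Identifying dependent components from multi-domain linear mixtures. arXiv:2610.28330, 2026.
\bibitem[Zhang et al.(2024)]{zhang2024} K.~Zhang, S.~Xie, I.~Ng and Y.~Zheng. Causal representation learning from multiple distributions: a general setting. \emph{ICML}, 2024.
\end{thebibliography}

\newpage
\appendix
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A\arabic{lemma}}
\begin{center}\LARGE Supplementary material\end{center}

\section{Proofs}

\subsection{Preliminary definitions and lemmas}

\noindent\textbf{Standard results.} We use the following facts.
\begin{itemize}
\item[(F1)] In model \eqref{eq:sem}, a conditional independence not implied by d-separation amounts to a nontrivial polynomial equation over $\bbQ$ in the parameters. Generic parameters are therefore faithful \citep{spirtes2000}. If $G'$ is an I-map of $G$ and $|G'|=|G|$, then $G'\in\cE(G)$ \citep{chickering2002}.
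\item[(F2)] The values of a family of polynomials over $\bbQ$ at a generic point generate a field whose transcendence degree is the rank of their Jacobian at that point.
\item[(F3)] Over $\bbC$, a general member of a linear system of plane curves is smooth away from the base points (Bertini). A hypersurface whose singular locus has codimension at least two in it is normal. A dominant morphism between irreducible varieties of equal dimension, all defined over $\bbQ$, is a finite unramified covering over a smooth dense open set defined over $\bbQ$. See \citet[Sections II.3, II.8 and III.10]{hartshorne1977}.
\item[(F4)] An injective Borel map between Euclidean spaces has a Borel image and a Borel inverse on that image \citep[Section 15]{kechris1995}.
\item[(F5)] Let $\phi_1,\dots,\phi_s$ be nonnegative functions of independent random variables, with each variable entering at most two of them. Then $\bbE\prod_v\phi_v\le\prod_v(\bbE\phi_v^2)^{1/2}$ \citep{finner1992}.
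\end{itemize}

\noindent\textbf{The variety of a DAG.} For a DAG $G$, allow $B$ and $D$ to be complex, with $B$ supported on the edges and $D$ invertible and diagonal. Let $\cM(G)$ be the Zariski closure of the set of matrices $\Lambda D\Lambda^\top$, where $\Lambda=I-B$. It is irreducible and defined over $\bbQ$.

\begin{lemma}\label{lem:variety}
\begin{itemize}
\item[(1)] $\cM(G)$ has dimension $|G|+p$. Both $\cM(G)$ and the set of matrices $\Lambda D\Lambda^\top$ are invariant under $\Theta\mapsto\Delta\Theta\Delta$ for every invertible diagonal $\Delta$.
\item[(2)] Near a real positive definite $\Theta\in\cM(G)$, every point of $\cM(G)$ has the form $\Lambda D\Lambda^\top$, with parameters that depend smoothly on the point. In particular, a Gaussian law with precision $\Theta$ is Markov to $G$.
\item[(3)] Equation \eqref{eq:flex} holds if and only if $R_kD_k$ is skew-symmetric, where
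\begin{equation}\label{eq:R}
\Lambda_kR_k=U\Lambda_k-Y_k .
\end{equation}
For a flex $U$, the matrix $Y_k$ is unique and depends continuously on $(U,\eta_k)$.
\end{itemize}
\end{lemma}
\begin{proof}
Order the nodes so that $B$ is strictly upper triangular. A symmetric matrix factors as $\Lambda D\Lambda^\top$, with $\Lambda$ upper unitriangular and $D$ invertible, exactly when its trailing principal minors are nonzero. The factors are then unique and are rational functions of the matrix. This gives the dimension. The entries of $\Lambda$ at non-edges vanish on a dense subset of $\cM(G)$, hence wherever they are defined on $\cM(G)$, which gives (2). The invariance in (1) follows by replacing $(\Lambda,D)$ with $(\Delta\Lambda\Delta^{-1},\Delta^2D)$.

For (3), the two sides of \eqref{eq:flex} differ by $\Lambda_k\{R_kD_k+(R_kD_k)^\top\}\Lambda_k^\top$. The matrix $\Lambda_k^{-1}Y_kD_k$ is upper triangular, so it is determined by its symmetric part. That part equals the symmetric part of $\Lambda_k^{-1}U\Lambda_kD_k$.
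\end{proof}

Put $N(\cG)=|\cG|+Kp$, the length of $\eta$, and define
\[
\Phi_\cG(T,\eta)=(T\Theta_1T^\top,\dots,T\Theta_KT^\top),\qquad T\in\GL_p .
\]
A velocity $(TU,\dot\eta)$ lies in the kernel of the differential of $\Phi_\cG$ only if $U$ is a flex at $\eta$. By Lemma~\ref{lem:variety}(3), each flex arises from exactly one $\dot\eta$. Hence
\begin{equation}\label{eq:rank}
\operatorname{rank}d\Phi_\cG(T,\eta)=p^2+N(\cG)-\dim\{\text{flexes at }\eta\}.
\end{equation}
At a generic $\eta$, the rank equals $p^2-p+N(\cG)$ if $\cG$ is rigid and is smaller otherwise. A single graph is never rigid, since the rank is then at most $p(p+1)/2<p^2$. Redundant rigidity therefore implies $K\ge3$.

\subsection{Proofs in Section~\ref{subsec:linear}}

\subsubsection{Proofs of Lemmas~\ref{lem:obstruct} and~\ref{lem:two}}\label{pf:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:obstruct}]
(1) The two variables are independent of all others in every dataset. Choose a dataset in which they are adjacent and, if $K\ge2$, any second dataset. An invertible linear change of the two variables diagonalizes their covariance matrices in the chosen datasets. Each remaining dataset needs at most one edge between them. The pair now uses at most $\max(K-2,0)$ edges, which is no more than before, and the first chosen graph has lost an edge.

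(2) Choose $k$ with $u\to v\in G^{(k)}$, and replace $\sZ_v$ by $\sZ_v-(B_k)_{uv}\sZ_u$ in all datasets. Since $v$ has no children, only the coefficient of $\sZ_u$ in the equation for $v$ changes. The edge disappears from $G^{(k)}$ and is added to at most one graph.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Set every $B_k=0$, and choose the $D_k$ so that
\begin{equation}\label{eq:ratios}
\theta_{ki}\theta_{k'j}\ne\theta_{kj}\theta_{k'i}\qquad(k\ne k',\ i\ne j).
\end{equation}
If $i$ and $j$ are nonadjacent in $G^{(k)}$, the $(i,j)$ entry of \eqref{eq:flex} reads
\begin{equation}\label{eq:zero}
\theta_{kj}U_{ij}+\theta_{ki}U_{ji}=0 .
\end{equation}
By \eqref{eq:ratios}, two such equations force $U_{ij}=U_{ji}=0$.
\end{proof}

\subsubsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:order}}\label{pf:main}

We prove the main step for complex competitors, which Section~\ref{pf:consistent} requires.

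\begin{lemma}\label{lem:core}
Let $\cG$ be redundantly rigid and let $\eta$ be generic. Suppose that $\Theta_k=T\Theta'_kT^\top$ for all $k$, where $T\in\GL_p(\bbC)$, each $\Theta'_k$ is given by complex parameters on a DAG $G'^{(k)}$, and $|\cG'|\le|\cG|$. Then $T$ is monomial and, after the corresponding relabeling, $G'^{(k)}\in\cE(G^{(k)})$ for all $k$.
\end{lemma}
\begin{proof}
A subscript $-k$ means that dataset $k$ is omitted.

\emph{Step 1: any $K-1$ datasets determine the competitor algebraically.}
Choose a real $p\times p$ matrix $C$ whose entries are algebraically independent over the countable field $\bbQ(\eta,T)$. Then $C$ is invertible, and the first row of $CT$ has no zero entry. Rescale the columns of $T$ so that this row consists of ones. By Lemma~\ref{lem:variety}(1), the rescaling can be absorbed into the parameters $\eta'_k$ of the matrices $\Theta'_k$. We keep the names $T$ and $\eta'$. From now on we use only that $(C,\eta)$ is generic.

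Let $S_k=C\Theta_kC^\top=(CT)\Theta'_k(CT)^\top$. Since $\cG_{-k}$ is rigid, \eqref{eq:rank} and (F2) show that $\bbQ(S_{-k})$ has transcendence degree $p^2-p+N(\cG_{-k})$. This field lies in $\bbQ(CT,\eta'_{-k})$, which is generated by $p^2-p+N(\cG'_{-k})$ numbers. Thus
\[
|\cG_{-k}|\le|\cG'_{-k}|\qquad\text{for every }k .
\]
Summing over $k$ gives $(K-1)|\cG|\le(K-1)|\cG'|$. As $|\cG'|\le|\cG|$, all these inequalities are equalities. It follows that $|G'^{(k)}|=|G^{(k)}|$ for every $k$, and that the two fields have the same transcendence degree. The entries of $CT$ are therefore algebraic over $\bbQ(S_{-k})$, and the entries of $T$ are algebraic over $\bbQ(C,\eta_{-k})$.

\emph{Step 2: the competitor maps whole models onto whole models.}
The coordinates of $\eta_k$ are algebraically independent over $\bbQ(C,\eta_{-k})$. By Step~1, they are also algebraically independent over $\bbQ(T)$. Let $h$ be a polynomial over $\bbQ$ that vanishes on $\cM(G'^{(k)})$. Viewed as a polynomial in the parameters $(B,D)$ of $G^{(k)}$, the expression $h(T^{-1}\Lambda D\Lambda^\top T^{-\top})$ has coefficients in $\bbQ(T)$ and vanishes at $\eta_k$. It therefore vanishes identically. This shows that $T^{-1}\cM(G^{(k)})T^{-\top}\subseteq\cM(G'^{(k)})$. Both varieties are irreducible and have the same dimension, so
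\begin{equation}\label{eq:models}
\cM(G^{(k)})=T\,\cM(G'^{(k)})\,T^\top\qquad\text{for every }k .
\end{equation}

\emph{Step 3: the coordinate axes agree.}
Fix $i$ and put $U=Te_ie_i^\top T^{-1}$. The matrix $T^{-1}e^{tU}T$ is diagonal. By \eqref{eq:models} and Lemma~\ref{lem:variety}(1), the curve $e^{tU}\Theta_ke^{tU^\top}$ stays in $\cM(G^{(k)})$ for every $k$. Differentiating at $t=0$ and using Lemma~\ref{lem:variety}(2), we see that the real and imaginary parts of $U$ are flexes at $\eta$. Since $\cG$ is rigid, $U$ is diagonal. It has rank one and its range is spanned by $Te_i$, so $Te_i$ is a multiple of a coordinate vector. Hence $T$ is monomial.

After relabeling, \eqref{eq:models} gives $\Theta_k\in\cM(G'^{(k)})$. By Lemma~\ref{lem:variety}(2), $\sZ^{(k)}$ is Markov to $G'^{(k)}$. Since $|G'^{(k)}|=|G^{(k)}|$, fact (F1) gives $G'^{(k)}\in\cE(G^{(k)})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
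In a linear representation, the precision matrix $\Theta'_k$ of $W\sX^{(k)}$ is given by real parameters on $G'^{(k)}$. It satisfies $\Theta_k=T\Theta'_kT^\top$ with $T=(WA)^\top$. Lemma~\ref{lem:core} thus proves the first assertion.

Suppose that $\cG$ is not rigid, and let $\eta$ be generic. The rank in \eqref{eq:rank} is maximal at $(I,\eta)$, so it is constant nearby. By the constant rank theorem, the real fiber of $\Phi_\cG$ through $(I,\eta)$ is locally a manifold of dimension greater than $p$. Its projection to the coordinate $T$ is injective, because a precision matrix determines its parameters. The projection therefore cannot lie in the $p$-dimensional space of diagonal matrices. We obtain linear representations with the true graphs and with $WA$ close to $I$ but not diagonal, so $\cG$ is not identifying.

The last assertion follows by applying Lemma~\ref{lem:two} to each $\cG_{-k}$.
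\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
If $WA$ is monomial and $\sigma\in\cS(\cG)$ after relabeling, then each $W\sX^{(k)}$ has an I-map consistent with $\sigma$ that has $|G^{(k)}|$ edges. Thus $\Psi(W,\sigma)\ge-|\cG|$, and $(A^{-1},\sigma^*)$ is such a pair. Conversely, if $\Psi(W,\sigma)\ge-|\cG|$, Theorem~\ref{thm:main} applies to the graphs $G_\sigma(W\sX^{(k)})$. It shows that $WA$ is monomial, $\sigma\in\cS(\cG)$ and $\Psi(W,\sigma)=-|\cG|$. The last claim is the result of \citet{chang2026} quoted at \eqref{eq:emax}.
\end{proof}

\subsection{Proofs in Section~\ref{subsec:nonlinear}}\label{pf:nonlinear}

Define matrices with rows and columns indexed by $0,1,\dots,p$:
\[
M_k=\begin{pmatrix}\mu_k^\top\Theta_k\mu_k&-\mu_k^\top\Theta_k\\-\Theta_k\mu_k&\Theta_k\end{pmatrix},\qquad M(\lambda)=\sum_{k=1}^K\lambda_kM_k .
\]
The quadratic form $M_k$ takes the value $(z-\mu_k)^\top\Theta_k(z-\mu_k)$ at $(1,z)$. Put $\Theta(\lambda)=\sum_k\lambda_k\Theta_k$ and
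\[
F=\det M(\lambda),\qquad g=\det\Theta(\lambda),\qquad a=\adj(M(\lambda))\,e_0 .
\]
The form $F$ has degree $p+1$ in $\lambda$, while $g$ and the entries of $a$ have degree $p$. Where $g\ne0$, we have
\begin{equation}\label{eq:a}
a=g\cdot(1,z(\lambda)),\qquad z(\lambda)=\Theta(\lambda)^{-1}\sum_k\lambda_k\Theta_k\mu_k .
\end{equation}

\begin{lemma}\label{lem:smooth}
Let $K\ge3$, let the graphs be arbitrary, and let $(\eta,\mu)$ be generic. Then:
\begin{itemize}
\item[(1)] the entries of $a$ are linearly independent on the hyperplane $\sum_k\lambda_k=0$;
\item[(2)] the ring $\cA=\bbC[\lambda]/(F)$ is an integrally closed domain.
\end{itemize}
\end{lemma}
\begin{proof}
Restrict to the projective plane $\lambda_4=\dots=\lambda_K=0$. We show that (1) holds there and that the plane curve $F=0$ is smooth. Each property fails on an algebraic set of parameters defined over $\bbQ$. It is enough to verify each at one complex parameter value.

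Set every $B_k=0$ and define
\[
d_i=\sum_{k\le3}\lambda_k\theta_{ki},\qquad b_i=\sum_{k\le3}\lambda_k\theta_{ki}\mu_{ki},\qquad
r_i=d_i\sum_{k\le3}\lambda_k\theta_{ki}\mu_{ki}^2-b_i^2 .
\]
Then $z_i(\lambda)=b_i/d_i$, and $F=\sum_iF_i$ with $F_i=r_i\prod_{j\ne i}d_j$. For general $\theta$ and $\mu$, the functions $b_i/d_i$ have poles at distinct points of the line $\lambda_1+\lambda_2+\lambda_3=0$. With \eqref{eq:a}, this proves (1).

Lagrange's identity gives $r_i=\sum_{k<k'\le3}\lambda_k\lambda_{k'}\theta_{ki}\theta_{k'i}(\mu_{ki}-\mu_{k'i})^2$. For general $\theta$ and $\mu$, the conics $r_i=0$ are smooth and distinct. Also, the lines $d_i=0$ are distinct, no three are concurrent, and the point $d_i=b_i=0$ lies on no other line $d_j=0$. The curves $F_i=0$ then have no common component, so they have finitely many common points. At each common point $x$, some $F_i$ has nonzero gradient:
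\begin{itemize}
\item Suppose at most one of the $d_j$ vanishes at $x$. Choose $i$ with $d_j(x)\ne0$ for all $j\ne i$. Then $r_i(x)=0$, and $\nabla F_i(x)$ is a nonzero multiple of $\nabla r_i(x)\ne0$.
\item Suppose $d_i(x)=d_j(x)=0$ with $i\ne j$. Then $r_i(x)=-b_i(x)^2\ne0$, and $\nabla F_i(x)$ is a nonzero multiple of $\nabla d_j$.
\end{itemize}
A general combination $\sum_it_iF_i$ is thus smooth at these points, and it is smooth elsewhere by Bertini's theorem. This combination is the determinant obtained by replacing each $\mu_{ki}$ with $\sqrt{t_i}\,\mu_{ki}$. The plane curve is therefore smooth for generic parameters.

Return to $\bbC^K$. The singular locus of $F=0$ is a cone that meets a three-dimensional subspace only at the origin, so its dimension is at most $K-3$. A nontrivial factorization of $F$ would produce a singular locus of dimension at least $K-2$. Hence $F$ is irreducible, and (F3) gives (2).
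\end{proof}

\begin{lemma}\label{lem:linearize}
Let $K\ge3$ and let $(\eta,\mu)$ be generic. For every representation, there is an invertible affine map $\varphi$ such that $\sZ'^{(k)}$ has the law of $\varphi(\sZ^{(k)})$ for all $k$.
\end{lemma}
\begin{proof}
Primes denote the quantities belonging to the representation.

\emph{Step 1: the data determine $F$ and $g$.}
Let $\pi_k$ be the density of $\sZ^{(k)}$. For $\lambda$ in the open probability simplex, the Hellinger integral $\int\prod_k\pi_k^{\lambda_k}$ does not depend on the dominating measure. By (F4), it is unchanged by an injective Borel map, so it is the same for $\sZ$ and $\sZ'$. Gaussian integration gives
\[
-2\log\int\prod_k\pi_k(z)^{\lambda_k}\,dz=\frac Fg+\log g-\sum_k\lambda_k\log\det\Theta_k .
\]
Consequently,
\begin{equation}\label{eq:hell}
\frac Fg-\frac{F'}{g'}+\sum_k\lambda_k\log\frac{\det\Theta'_k}{\det\Theta_k}=\log\frac{g'}g .
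\end{equation}
Restrict to a segment in the simplex and differentiate. On the left we get the derivative of a rational function, and all its residues are zero. On the right, every complex zero or pole of $g'/g$ contributes a nonzero residue. Thus $g'/g$ is a constant $\gamma>0$ on the simplex.

Passing to the vertices gives $\det\Theta'_k=\gamma\det\Theta_k$, and \eqref{eq:hell} then gives $F'=\gamma F$. By homogeneity, $g'=\gamma g$ and $F'=\gamma F$ hold as polynomial identities. Multiplying $\sZ'$ by a scalar $t$ multiplies both $F'$ and $g'$ by $t^{-2p}$. We may therefore assume that $F'=F$ and $g'=g$.

\emph{Step 2: $F$ and $g$ determine $M$.}
Over the fraction field of $\cA$, the matrices $M$ and $M'$ are singular, so their adjugates have rank at most one. Since $a_0=a'_0=g$, in $\cA$ we have
\[
a_i^2=g\,\adj(M)_{ii},\qquad (a'_j)^2=g\,\adj(M')_{jj}.
\]
Also $g\ne0$ in $\cA$, because $\deg g<\deg F$. The square of $a_ia'_j/g$ thus lies in $\cA$. By Lemma~\ref{lem:smooth}(2), so does $a_ia'_j/g$. Hence there is a matrix $J$ of forms of degree $p$ with
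\begin{equation}\label{eq:J}
a\,a'^\top\equiv gJ\pmod F .
\end{equation}
As $Ma=M'a'=Fe_0$, this gives $MJ\equiv JM'\equiv0\pmod F$. By comparing degrees, $MJ=FP$ and $JM'=FQ$ for constant matrices $P$ and $Q$. Equivalently,
\begin{equation}\label{eq:PQ}
J=\adj(M)\,P=Q\,\adj(M').
\end{equation}
Row $0$ and column $0$ of \eqref{eq:J} now give $a'\equiv P^\top a$ and $a\equiv Qa'$. These are equalities of polynomials, since the degrees are smaller than that of $F$.

By Lemma~\ref{lem:smooth}(1), the entries of $a$ are linearly independent. It follows that $QP^\top=I$ and that $P$ is real. Since $a'_0=a_0$, it also follows that row $0$ of $P^\top$ is $e_0^\top$. Thus $P^\top(1,z)=(1,\varphi(z))$ for an invertible affine map $\varphi$. Equation \eqref{eq:PQ} becomes $M=PM'P^\top$, that is,
\[
(z-\mu_k)^\top\Theta_k(z-\mu_k)=(\varphi(z)-\mu'_k)^\top\Theta'_k(\varphi(z)-\mu'_k)\qquad\text{for all }z\text{ and }k .
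\]
This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
Redundant rigidity implies $K\ge3$, so Lemma~\ref{lem:linearize} gives a map $\varphi(z)=Lz+\nu$ with $\Theta_k=L^\top\Theta'_kL$. Lemma~\ref{lem:core} proves (1).

For (2), the map $h=\varphi^{-1}\circ f'^{-1}\circ f$ is defined almost everywhere. Let $\ell_k=\log(\pi_k/\pi_1)$. Computing the likelihood ratios of the observed laws in the two representations gives $\ell_k\circ h=\ell_k$ almost everywhere.

On each of its polyhedra, $f'$ has an affine left inverse. Up to a null set, $\bbR^p$ is therefore a finite union of sets of positive measure on each of which $h$ agrees with an affine map $\beta$. For each such $\beta$, the identities $\ell_k\circ\beta=\ell_k$ hold everywhere, because both sides are polynomials.

Take a real $\lambda$ with $\sum_k\lambda_k=0$ and $g(\lambda)\ne0$. The quadratic $\sum_k\lambda_k\ell_k$ has the invertible Hessian $-\Theta(\lambda)$ and the unique critical point $z(\lambda)$. Since $\beta$ preserves this quadratic, $\beta$ is invertible and fixes $z(\lambda)$. By \eqref{eq:a} and Lemma~\ref{lem:smooth}(1), these points affinely span $\bbR^p$. Thus $\beta$ is the identity.
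\end{proof}

\subsection{Proofs in Section~\ref{sec:random}}\label{pf:random}

Near the thresholds in cases (2) and (3), many pairs can be adjacent in almost all graphs, and Lemma~\ref{lem:two} is not enough. We control those pairs through their other neighbors.

For a collection of at least three graphs, let $H$ be the undirected graph of pairs that are nonadjacent in at most one member. Let $(i,j)$ be an ordered pair with $\{i,j\}\in H$. A node $l$ is a \emph{witness} for $(i,j)$ if:
\begin{itemize}
\item $l$ is isolated in $H$;
\item $l$ is nonadjacent to $i$ in $G^{(1)}$, $G^{(2)}$ and $G^{(3)}$;
\item among the $H$-neighbors of $i$, the node $j$ is adjacent to $l$ in $G^{(1)}$ and no other is.
\end{itemize}
It is a \emph{child witness} if $j\to l\in G^{(1)}$.

\begin{lemma}\label{lem:witness}
Suppose that every such ordered pair $(i,j)$ has a witness, and has a child witness whenever $i$ and $j$ are adjacent in all the graphs. Then the collection is rigid.
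\end{lemma}
\begin{proof}
Fix matrices $D_k$ satisfying \eqref{eq:ratios}. Let $B$ be the adjacency matrix of $G^{(1)}$, and set $B_1=tB$ and $B_k=0$ for $k\ge2$. Suppose the collection is not rigid. For each $t>0$ there is then a flex $U^t$ with zero diagonal and norm one. Let $Y^t$ and $R^t$ be the associated matrices of the first dataset. By Lemma~\ref{lem:variety}(3), along a sequence $t\to0$ we have $(U^t,Y^t,R^t)\to(U,Y,R)$. Here $U$ is a nonzero flex at $t=0$ with zero diagonal, $R=U-Y$, and $RD_1$ is skew-symmetric.

If $\{i,j\}\notin H$, then \eqref{eq:zero} gives $U_{ij}=U_{ji}=0$. At least one of $Y_{ij}$ and $Y_{ji}$ is zero, so skew-symmetry gives $R_{ij}=R_{ji}=0$. Both $U$ and $R$ are thus supported on the edges of $H$.

Let $l$ be a witness for $(i,j)$. Equation \eqref{eq:zero} for $k=2,3$ gives $U^t_{il}=U^t_{li}=0$, and \eqref{eq:support} gives $Y^t_{il}=Y^t_{li}=0$. By \eqref{eq:R}, the matrices $R^t$ and $t(BR^t-U^tB)$ agree at positions $(i,l)$ and $(l,i)$. Substitute this into $\theta_{1l}R^t_{il}+\theta_{1i}R^t_{li}=0$, divide by $t$, and take the limit:
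\[
\theta_{1l}(BR-UB)_{il}+\theta_{1i}(BR-UB)_{li}=0 .
\]
Row $l$ and column $l$ of $U$ and $R$ vanish. By the third property of a witness, the equation reduces to
\[
\theta_{1l}\,U_{ij}B_{jl}=\theta_{1i}\,B_{lj}R_{ji}.
\]
A child witness therefore gives $U_{ij}=0$. Any other witness gives $R_{ji}=0$, and hence $R_{ij}=0$. In that case $U_{ij}=Y_{ij}$ and $U_{ji}=Y_{ji}$, so one of these two entries is zero.

If $i$ and $j$ are nonadjacent in some graph, \eqref{eq:zero} now forces both $U_{ij}$ and $U_{ji}$ to vanish. If they are adjacent in all graphs, the child witnesses for $(i,j)$ and $(j,i)$ do the same. Hence $U=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
\emph{Sufficiency.} Adding graphs preserves redundant rigidity, so we take $K$ to be the least integer allowed. In case (1), $K=5$. The probability that some pair is adjacent in three of the graphs is at most $10\binom p2q^3\to0$. Lemma~\ref{lem:two} then applies to every four of them.

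In cases (2) and (3), we have $4\le K=O(\log p)$. There is a fixed $\delta\in(0,1)$ such that, for large $p$,
\[
p^{-1+\delta}\le q\le1-\delta,\qquad Kq^{K-2}\le p^{-1-\delta}.
\]
We show that a given set of $K-1$ graphs is rigid with probability $1-O(p^{-\delta/2})$. A union bound over the $K$ such sets then finishes the argument.

For the given set, pairs belong to $H$ independently, each with probability $r\le Kq^{K-2}\le p^{-1-\delta}$. Let $S$ be the set of the last $s=\lceil p^{\delta/2}/q\rceil$ nodes, and let $d=\lceil2/\delta\rceil$. Consider three events.
\begin{itemize}
\item[(a)] All degrees in $H$ are less than $d$. This fails with probability at most $p(pr)^d\le1/p$.
\item[(b)] At least half of the nodes in $S$ are isolated in $H$. By Markov's inequality, this fails with probability at most $2pr\le2p^{-\delta}$.
\item[(c)] No pair that meets $S$ is adjacent in all $K-1$ graphs. This fails with probability at most $spq^{K-1}\le2p^{-\delta/2}$.
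\end{itemize}
Condition on $H$ and on the adjacency patterns of its edges, and assume (a)--(c). The patterns of the other pairs remain independent. For each of those pairs, the conditioning lowers the probability of any event by at most $r$.

Fix $(i,j)$ with $\{i,j\}\in H$. The $H$-isolated nodes of $S$ are witnesses for $(i,j)$ independently, each with probability at least
\[
(q-r)\,\{(1-q)^3-r\}\,(1-q-r)^d\ge c_\delta\,q
\]
for a constant $c_\delta>0$. The probability that some ordered pair has no witness in $S$ is at most $p^2\exp(-c_\delta p^{\delta/2}/2)$. If $i$ and $j$ are adjacent in all the graphs, both precede $S$ by (c), so a witness in $S$ is a child witness. Lemma~\ref{lem:witness} gives rigidity.

\emph{Necessity in case (1).} Put $e=1$ if $K\le3$, and $e=2$ if $K=4$. Let $\xi$ count the pairs that are adjacent in the first $e$ graphs and are joined to no third node in any graph. Each such pair satisfies Lemma~\ref{lem:obstruct}(1). The mean
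\[
\bbE\xi=\binom p2q^e(1-q)^{2K(p-2)}
\]
tends to infinity if $K\le3$, and to a positive constant if $K=4$. Distinct counted pairs are disjoint, and the conditions for two disjoint pairs share $4K$ non-edges. Hence $\bbE\xi(\xi-1)\le(1-q)^{-4K}(\bbE\xi)^2$. Both claims follow from $\bbP(\xi>0)\ge(\bbE\xi)^2/\bbE\xi^2$.

\emph{Necessity in cases (2) and (3).} Put $e=\max(K-1,1)$. In case (2), $K$ is bounded. The last $s=\lfloor1/q\rfloor$ nodes are childless in all graphs independently, each with probability at least $(1-q)^{Ks}$, which is bounded away from zero. With high probability, at least a fixed fraction of them are childless.

Given these nodes, count the pairs $(u,v)$ in which $v$ is one of them, $u\le p-s$, and $u\to v$ lies in the first $e$ graphs. The count is binomial, with mean at least a constant times $pq^{e-1}$. This mean diverges if $K<2+1/\alpha$ and is bounded away from zero if $K=2+1/\alpha$. Lemma~\ref{lem:obstruct}(2) applies whenever the count is positive.

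In case (3), take $v=p$. The corresponding count is binomial with mean $(p-1)q^e\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
Since $q<1/2$, we can choose $\epsilon>0$ with
\[
K_*:=\frac{(1-\epsilon)\log p}{\log(1/(1-q))}\ge\frac{(1+\epsilon)\log p}{\log(1/q)}.
\]
If $K\ge K_*$, Theorem~\ref{thm:random}(3) applies. If $K<K_*$, the pairs $\{j,j+1\}$ with $2\le j<p$ are nonadjacent in all graphs independently, each with probability at least $p^{-1+\epsilon}$. With high probability, at least two of them have this property. Swapping the nodes of either pair gives another common ordering, so $|\cS(\cG)|\ge3$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:est}}

\subsubsection{Proof of Proposition~\ref{prop:consistent}}\label{pf:consistent}

An invertible linear change of the observations shifts all scores by the same constant and preserves $WA$. We may therefore assume that $(A^{-\top},\eta)$ is generic. Let $\cV(\cG')$ be the Zariski closure of the complex image of $\Phi_{\cG'}$. It is irreducible and defined over $\bbQ$. By \eqref{eq:rank}, its dimension is at most $p^2-p+N(\cG')$, with equality for $\cG'=\cG$. By genericity, any algebraic set defined over $\bbQ$ that contains the true tuple $\Xi=\Phi_\cG(A^{-\top},\eta)$ contains all of $\cV(\cG)$.

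Let $\Gamma(\Xi')$ be the amount by which the log-likelihood at $\Xi'$ falls short of its unconstrained maximum. If $x_{kj}$ are the eigenvalues of $\widehat\Sigma_k\Xi'_k$, then
\[
\Gamma(\Xi')=\sum_k\frac{n_k}2\sum_j(x_{kj}-1-\log x_{kj}).
\]
We have $\Gamma(\Xi)=O_P(1)$. Comparing the fitted tuple $\widehat\Xi$ with the truth gives
\begin{equation}\label{eq:gap}
0\le\Gamma(\widehat\Xi)\le\Gamma(\Xi)+1+\kappa_n(|\cG|-|\widehat\cG|).
\end{equation}
Thus $|\widehat\cG|\le|\cG|$ with probability tending to one. Also $\Gamma(\widehat\Xi)=o_P(n)$, so $\widehat\Xi\to\Xi$ in probability.

There are finitely many collections. With probability tending to one, $\widehat\cG$ is therefore a collection $\cG'$ with $|\cG'|\le|\cG|$ and $\Xi\in\cV(\cG')$. For any such $\cG'$, comparing dimensions gives $\cV(\cG')=\cV(\cG)$ and $|\cG'|=|\cG|$. Inequality \eqref{eq:gap} now gives $\Gamma(\widehat\Xi)=O_P(1)$, and so $\widehat\Xi-\Xi=O_P(n^{-1/2})$.

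Fix such a $\cG'$. The points $(T,\eta')$ for which the first row of $T$ has a zero entry form a hypersurface that is invariant under rescaling the columns of $T$. Its image has dimension less than $p^2-p+N(\cG)$, so it avoids a neighborhood of $\Xi$. Every other point can be rescaled so that the first row of $T$ consists of ones. On this slice, $\Phi_{\cG'}$ is a dominant morphism to $\cV(\cG)$ between irreducible varieties of equal dimension.

By (F3), this morphism is a finite unramified covering near $\Xi$. Every preimage of $\widehat\Xi$ in the slice is thus within $O(\|\widehat\Xi-\Xi\|)$ of one of the finitely many preimages of $\Xi$. By Lemma~\ref{lem:core}, each of the latter has $A^\top T$ monomial, and its graphs are Markov equivalent to the true ones after relabeling. The normalization makes these monomial matrices real. Applying this to the rescaled $\widehat W^\top$ proves the proposition. \qed

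\subsubsection{Proof of Theorem~\ref{thm:alg}}\label{pf:alg}

\emph{Every output is a column of $A$.} Suppose inductively that $V$ is spanned by the columns of $A$ indexed by a set $S$. In this basis, the form $\Xi_k$ has the matrix $\Theta_k[S]$, the principal submatrix on $S$. The generalized eigenvalues of $(\Theta_k[S],\Theta_{k'}[S])$ are distinct when $B_k=B_{k'}=0$ and \eqref{eq:ratios} holds, so they are distinct for generic $\eta$. An eigenvector $u$, scaled to have one coordinate equal to one, is therefore algebraic over $\bbQ(\eta_k,\eta_{k'})$.

The test in Step~2 asks that $\Theta_{k''}[S]u$ be a multiple of the nonzero vector $\Theta_k[S]u$. This is a system of polynomial equations in $\eta_{k''}$ with coefficients algebraic over $\bbQ(\eta_k,\eta_{k'})$. If it holds, genericity implies that it holds identically. Setting $B_{k''}=0$ shows that $Du$ is a multiple of $\Theta_k[S]u$ for every diagonal $D$. Hence $u$ and $\Theta_k[S]u$ are multiples of the same coordinate vector $e_i$. The algorithm outputs column $i$ of $A$ and replaces $S$ by $S\setminus\{i\}$. There are at most $p$ rounds, each with at most $K^3p$ tests, which gives the operation count.

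\emph{The algorithm does not stop early.} Call $i\in S$ \emph{free} in dataset $k$ if no other node of $S$ is adjacent to $i$, or shares a child with $i$, in $G^{(k)}$. In that case $\Theta_k[S]e_i$ is a multiple of $e_i$. It suffices to show that, with high probability, every nonempty $S$ contains a node that is free in three datasets.

Let $I_k(S)$ be the number of free nodes and let $s=|S|$. We claim that there are $\rho,\gamma>0$, depending only on $c$, such that for large $p$ and all nonempty $S$,
\begin{equation}\label{eq:tail}
\bbP\{I_k(S)<\rho s\}\le\Bigl(\frac s{\mathrm ep}\Bigr)^{\gamma s}.
\end{equation}

First let $s\le\delta p$, for a small $\delta=\delta(c)$. Let $\xi_0$ be the number of edges of $G^{(k)}$ inside $S$, and let $\xi_w$ be the number of neighbors in $S$ of a node $w\notin S$. These variables are independent. The number of nodes that are not free is at most
\[
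\xi=2\xi_0+\sum_{w\notin S}\xi_w\mathbf 1\{\xi_w\ge2\}.
\]
Take $t=\sqrt{p/s}$, so that $sqt\le c\sqrt\delta\le1$. Then $\bbE t^{2\xi_0}\le\exp(s^2qt^2/2)=\mathrm e^{cs/2}$, and
\[
\bbE t^{\xi_w\mathbf 1\{\xi_w\ge2\}}\le1+\sum_{j\ge2}\frac{(sqt)^j}{j!}\le1+\frac{c^2s}p .
\]
For small enough $\delta$, Markov's inequality gives
\[
\bbP(\xi\ge s/2)\le\mathrm e^{(c+c^2)s}(s/p)^{s/4}\le\{s/(\mathrm ep)\}^{s/8}.
\]

Now let $s>\delta p$. A node is isolated in $G^{(k)}$, and hence free, with probability $\tau=(1-q)^{p-1}\ge\mathrm e^{-c}/2$. Each edge affects the isolation of two nodes. By (F5),
\[
\bbE\,\mathrm e^{-I_k(S)}\le\{1-\tau(1-\mathrm e^{-2})\}^{s/2}\le\mathrm e^{-0.43\tau s},
\]
so $\bbP\{I_k(S)<\tau s/4\}\le\mathrm e^{-\tau s/6}$. Since $s/(\mathrm ep)>\delta/\mathrm e$, the two ranges together give \eqref{eq:tail} with $\rho=\mathrm e^{-c}/8$ and a small enough $\gamma$.

Put $K_0=\lceil2/\rho+2/\gamma\rceil$ and use only the first $K_0$ datasets. If no node of $S$ is free in three of them, then $\sum_kI_k(S)\le2s$. It follows that $I_k(S)<\rho s$ for at least $K_0-2/\rho\ge2/\gamma$ datasets. By independence and \eqref{eq:tail}, the probability that this happens for some $S$ is at most
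\[
2^{K_0}\sum_{s=1}^p\Bigl(\frac{\mathrm ep}s\Bigr)^s\Bigl(\frac s{\mathrm ep}\Bigr)^{2s}
=2^{K_0}\sum_{s=1}^p\Bigl(\frac s{\mathrm ep}\Bigr)^s .
\]
Each term of the last sum is at most $\mathrm e^{-s}$ and tends to zero for fixed $s$, so the sum tends to zero. \qed

\end{document}
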